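\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}^s_{p,q}}
\newcommand{\cV}{\mathcal{BV}}
\newcommand{\cR}{\mathcal{R}_\sigma}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\te}{\theta}
\newcommand{\nt}[1]{\|#1\|_{\T}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{\bf Minimax solution of linear ill-posed problems by trimmed vaguelettes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dictionary methods for statistical inverse problems charge each atom the variance of its
vaguelette. We show that this price can be polynomially too high. Our estimator discards as
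many of the noisiest directions as sparsity permits and restores them from the fitted model.
It satisfies an oracle inequality for a general operator and dictionary. In periodic
deconvolution it runs in polynomial time and has an explicit risk bound for every kernel.
The bound is minimax up to logarithms for a class that contains boxcar, spline, motion and
multichannel blurs of arbitrary widths. For the boxcar of badly approximable width we find
the exact minimax rates over the whole Besov scale. The problem has two degrees of
ill-posedness, $3/2$ for dense signals and $1$ for sparse ones. For bounded functions of
bounded variation under motion blur in dimension $d$, the minimax rate is
$(\sigma^2\ln(1/\sigma))^{1/(2d+1)}$, while linear and wavelet-vaguelette estimators
cannot do better than $(\sigma^2)^{1/(2d+2)}$.
\end{abstract}

\vspace{2mm}
{\em AMS Subject Classification}: Primary: 62G05. Secondary: 62C20, 65J20

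\section{Introduction} \label{sec:intr}

Many instruments record a smoothed version of the object under study, and undoing the
smoothing amplifies the noise. The usual statistical description is
\be \label{eq:model}
y=Af+\sigma\varepsilon,
\ee
where $A:\mathcal G\to\mathcal H$ is a bounded linear operator between separable Hilbert
spaces, $\varepsilon$ is Gaussian white noise and $\sigma$ is known. Cavalier (2011) surveys
the subject.

Most estimators of $f$ start from atoms $\phi_i\in\mathcal G$ and their {\em vaguelettes}
$\psi_i$, defined by $A^*\psi_i=\phi_i$. The statistic $\langle y,\psi_i\rangle$ is unbiased
for $\langle f,\phi_i\rangle$ and has variance $\sigma^2\|\psi_i\|^2$. The singular value
decomposition takes atoms suited to the operator. The wavelet-vaguelette decomposition (WVD)
of Donoho (1995) takes atoms suited to the signal. It is nearly minimax over Besov classes
when $A$ shrinks all functions of a given scale by about the same factor.

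Pensky (2016) and Abramovich, De Canditiis \& Pensky (2018) used overcomplete dictionaries to
avoid such conditions on $A$. The latter paper proves oracle inequalities for model selection
and Q-aggregation in which a model $M$ costs
\be \label{eq:price}
\sigma^2\sum_{i\in M}\|\psi_i\|^2,
\ee
up to a logarithm and a sparse eigenvalue of the dictionary. Its benchmark is the best
projection estimator, which is built from the same vaguelettes. This leaves open whether
\eqref{eq:price} is the right price for operators that have no regular WVD, and what the
optimal accuracy for such operators is.

The classical example is convolution with a boxcar of width $a$. Its singular values
$|\sin(\pi a\om)/(\pi a\om)|$, $\om\in\Z$, are typically of order $1/|\om|$ but occasionally
much smaller. For badly approximable $a$, Johnstone \& Raimondo (2004) found the minimax rates
over ellipsoids and hyperrectangles in the Fourier basis. Over Sobolev ellipsoids the degree of
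ill-posedness is $3/2$. Johnstone {\em et al.} (2004) obtained upper bounds for wavelet
thresholding over the Besov classes $B^s_{p,q}$, again with degree $3/2$. Their results were
extended to almost all widths by Kerkyacharian, Picard \& Raimondo (2007), and to several
channels by De Canditiis \& Pensky (2006) and Pensky \& Sapatinas (2011). To our knowledge,
the minimax rates have remained unknown for $s<4/p-2$, a range that includes the functions
of bounded variation.

We determine these rates and show that wavelet-vaguelette thresholding is polynomially
suboptimal throughout this range. For the boxcar, \eqref{eq:price} charges up to
$\sigma^2 2^{3j}k$ for $k$ wavelets of level $j$, and almost all of this comes from a few
frequencies. A sum of $k$ wavelets, however, is stably determined after any $2^j/(8k)$
frequencies are deleted. Deleting the worst ones lowers the price to $\sigma^2 2^{2j}k^2$,
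which is not additive over the atoms. Matching lower bounds come from {\em combs}, signals
whose teeth follow the progression $x,x+a,x+2a,\dots$ Both arguments extend well beyond the
boxcar. The upper bound holds for every convolution kernel in any dimension. The lower bound
holds when the small Fourier coefficients of the kernel have arithmetic structure.

Several ingredients are known. Neelamani, Choi \& Baraniuk (2004) proposed regularizing the
inversion before wavelet thresholding, and Hall \& Meister (2007) studied linear ridge
estimators for oscillating kernels. Kalifa \& Mallat (2003) constructed a nearly optimal basis
for discrete kernels that vanish at the highest frequency. Approximate inverses also underlie
the debiased Lasso (Javanmard \& Montanari, 2014). Our estimator combines the uncertainty
principle of Donoho \& Stark (1989), the iterative projection algorithm of Blumensath (2011)
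and the selection rule of Goldenshluger \& Lepski (2011). The lower bounds use elementary
properties of Bohr sets (see Tao \& Vu, 2006).

Section~\ref{sec:notations} fixes the notation. Section~\ref{sec:select} defines the estimator
and gives its oracle inequality. General minimax results are stated in Section~\ref{sec:minimax}
and applied to the boxcar and motion blur in Section~\ref{sec:boxcar}. The Appendix contains
the proofs.

\section{Setup and notations} \label{sec:notations}

Throughout, $\sigma\le 1/e$ and $\ell=\ln(1/\sigma)$. The constants $c,C$ and those hidden in
$\lesssim$ and $\asymp$ do not depend on $\sigma$, on the signal or on the resolution level.
The minimax risk over a class $\mathcal F$ is
$R(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}E\|\tilde f-f\|^2$.

Let $\phi_1,\dots,\phi_n$ be unit vectors in $\mathcal G$, let $W$ be their span and $f_W$ the
projection of $f$ on $W$. Denote by $\Sigma_k$ the set of linear combinations of at most $k$
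atoms, and by $H_M$ the projection on the span of $\{\phi_i: i\in M\}$. Put
$$
b_k(f)=\min_{g\in\Sigma_k}\|f_W-g\|,\qquad
\varkappa_k=\min\Big\{\Big\|\sum_i\te_i\phi_i\Big\|:\ \|\te\|_2=1,\ \|\te\|_0\le k\Big\}.
$$

In {\em deconvolution}, $\mathcal G$ is the real space $L_2(\T^d)$, where $\T=\R/\Z$, and
$$
\|Af\|^2=\sum_{\om\in\Z^d}\la_\om^2\,|f_\om|^2,\qquad 0\le\la_\om=\la_{-\om}\le1 .
$$
Here $f_\om$ is the Fourier coefficient with respect to $e_\om(x)=e^{2\pi i\,\om\cdot x}$.
Multichannel systems are of this form, with $\la_\om^2$ summed over the channels. We write
$|\om|$ for the maximum norm and $\nt{x}$ for the distance from $x$ to $\Z$. The small singular
values are counted by
$$
D(N,t)=\#\{\om\in\Z^d:\ |\om|\le N,\ \la_\om\le t\}.
$$

We use the periodized tensor product Meyer basis. Level $j\ge0$ consists of $2^d-1$
{\em blocks}, and the constant function is counted as an extra block of level $0$. A block
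contains $n=2^{jd}$ orthonormal functions $\phi_x$, $x\in\{0,\dots,2^j-1\}^d$, with Fourier
coefficients
\be \label{eq:meyer}
(\phi_x)_\om=n^{-1/2}\,w(2^{-j}\om)\,e^{-2\pi i\,\om\cdot x/2^j},\qquad
\sum_{l\in\Z^d}|w(2^{-j}\om+l)|^2=1 .
\ee
Except for the constant, $w$ is smooth and supported in $1/3\le|\xi|\le4/3$. Let $\te_j$ be the
vector of all coefficients of $f$ at level $j$. For $0<p,q\le\infty$, the Besov ball $\cB$ consists
of all $f$ for which the sequence $2^{j(s+d/2-d/p)}\|\te_j\|_p$ has $\ell_q$-norm at most one. Put
$$
\beta=(2/p-1)_+,\qquad s'=s-d\beta/2 .
$$
We always assume $s'>0$, which is the condition for $\cB$ to be compact in $L_2$. Finally, $\cV$
is the class of $f$ whose supremum norm and total variation are both at most one.

\section{Model selection with trimmed vaguelettes} \label{sec:select}

Consider the general model \eqref{eq:model} and fix $1\le k\le n$. An orthogonal projection $P$
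in $W$ is called a {\em trimming of order $k$} if
\be \label{eq:trim}
\|Pg\|\le\tfrac12\|g\|\quad\text{for all } g\in\Sigma_{2k},
\ee
and the equations $A^*\psi_i=(I-P)\phi_i$ are solvable. Their minimal norm solutions are the
{\em trimmed vaguelettes}. They depend linearly on the atoms, so there is a unique $z\in W$ with
$\langle z,\phi_i\rangle=\langle y,\psi_i\rangle$ for all $i$. It satisfies
\be \label{eq:z}
z=(I-P)f_W+\xi,\qquad \langle\xi,\phi_i\rangle=\sigma\langle\varepsilon,\psi_i\rangle .
\ee
The missing part $Pf_W$ is filled in from the current fit. Starting at $g^{(0)}=0$, let
\be \label{eq:iter}
g^{(l+1)}=\operatorname*{argmin}_{g\in\Sigma_k}\|z+Pg^{(l)}-g\|,\qquad
\hat f_k=g^{(T)},\quad T=\lceil\log_2(1/\sigma)\rceil .
\ee
For $P=0$ this is the empirical risk minimizer of Abramovich {\em et al.} (2018) among models
of size $k$.

To choose the size, take a trimming for each $k=1,2,4,\ldots\le n$, and nondecreasing bounds $v_k$
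on the corresponding $\max_i\|\psi_i\|^2$. Set $v_k=\infty$ if no trimming is available. Put
$$
U_k=\sigma^2k\,v_k/\varkappa_{2k}^2,\qquad \Lambda_k=8\sqrt{U_k\ln(n/\sigma^2)},
$$
with $U_0=0$ and $\hat f_0=0$. Let $\cK$ be the set of $k\in\{0,1,2,4,\dots\}$ with $k\le n$ and
$U_k\le1$. Define
\be \label{eq:select}
\hat k=\operatorname*{argmin}_{k\in\cK}\{\Delta_k+2\Lambda_k\},\qquad
\Delta_k=\max_{l\in\cK,\ l\ge k}\big(\|\hat f_l-\hat f_k\|-2\Lambda_l\big)_+ .
\ee

\begin{theorem} \label{th:oracle}
There is an absolute constant $C$ such that, for every operator, dictionary and $f$,
\begin{enumerate}
\item for a fixed $k\ge1$,
$$
E\|\hat f_k-f_W\|^2\le C\big\{b_k^2(f)+U_k\ln(en/k)+\sigma^2\|f_W\|^2\big\};
$$
\item for the size selected by \eqref{eq:select},
$$
E\|\hat f_{\hat k}-f_W\|^2\le C\min_{k\in\cK}\big\{b_k^2(f)+U_k\ln(n/\sigma^2)\big\}
+C\sigma^2(1+\|f_W\|^2).
$$
\end{enumerate}
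\end{theorem}

Unlike the inequality for Q-aggregation, these have a leading constant larger than one. Their
advantage is that $v_k$ may be far below the squared norms of the exact vaguelettes, which need
not even exist.

In deconvolution there is an explicit trimming for every kernel. Take a block of level $j$ as
the dictionary, so that $\varkappa_{2k}=1$. Let $\la_{(1)}\le\la_{(2)}\le\dots$ be the ordered values
of $\la_\om$ for $|\om|\le2^{j+1}$, and put
\be \label{eq:vjk}
X_k=\Big\lfloor\frac{n}{8k}\Big\rfloor+1,\qquad
v_{jk}=\frac1n\Big(X_k\,\la_{(X_k)}^{-2}+\sum_{i>X_k}\la_{(i)}^{-2}\Big).
\ee
Let $P$ be the Fourier projection on all frequencies that are congruent modulo $2^j$ to some $\om$
with $|\om|\le2^{j+1}$ and $\la_\om<\la_{(X_k)}$. By Lemma~\ref{lem:trim}, this is a trimming of order
$k$ with $v_k=v_{jk}$ whenever $v_{jk}<\infty$. Each step of \eqref{eq:iter} then costs two fast
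Fourier transforms and a selection of the $k$ largest coefficients.

Fix $0<s_0\le1/2$ and let $J$ be the least integer with $2^{Js_0}\ge1/\sigma$. Define $\hat f$ as the
sum of the estimators $\hat f_{\hat k}$ over all blocks of levels $j\le J$. Statements about $\hat f$
on $\cB$ assume $s'\ge s_0$. The estimator uses no other information on $s$, $p$ or $q$.

\begin{corollary} \label{cor:oracle}
For every kernel, and every $f$ whose projection on each block has norm at most one,
\be \label{eq:oracle}
E\|\hat f-f\|^2\lesssim\sum_{\text{\rm blocks},\ j\le J}\ \min_{k}\big\{b_k^2(f)+\sigma^2\ell\,k\,v_{jk}\big\}
+\sigma^2\ell+\sum_{j>J}\|\te_j\|_2^2 .
\ee
The minimum is over $k\in\{0,1,2,4,\dots,2^{jd}\}$, with $v_{j0}=0$. The constant depends only on
$d$ and $s_0$.
\end{corollary}

Indeed, $J+1\lesssim\ell$, $\ln(n/\sigma^2)\lesssim\ell$, and a size with $U_k>1$ is never better than
$k=0$. On $\cB$ and $\cV$ the last sum in \eqref{eq:oracle} is $O(\sigma^2)$.

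\section{Minimax rates} \label{sec:minimax}

For an arbitrary kernel and $p\le2$ define
\be \label{eq:Rsigma}
\cR=\sup\ \min\Big\{\frac{m\sigma^2}{t^2},\ N^{-2s}\Big(\frac{D(N,t)}{m}\Big)^{\beta}\Big\},
\ee
where the supremum is over $N\ge1$, $t>0$ and integers $1\le m\le D(N,t)$. The first term is the
cost of estimating $m$ coefficients at frequencies where $\la_\om\le t$. The second is the energy
that the Besov ball allows a function of bandwidth $N$ to have on a set of measure $m/D(N,t)$.

Call a kernel {\em arithmetic} if there are a constant $C_1$ and functions $\rho_1,\dots,\rho_r$, each
of the form $|a_i\cdot\om-c_i|$ or $\nt{a_i\cdot\om-c_i}$ with $a_i\in\R^d$ and $c_i\in\R$, such that
\be \label{eq:arith}
\la_{\om'}\le C_1\la_\om\quad\text{whenever}\quad
|\rho_i(\om')-\rho_i(\om)|\le\tfrac12\rho_i(\om)\ \text{ for all } i .
\ee
Examples are $\la_\om\asymp(1+|\om|)^{-\nu}$, $\la_\om=|\sin(\pi a\cdot\om)/(\pi a\cdot\om)|$, and
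$\la_\om=|Q(e^{2\pi i\,a\cdot\om})|$ for a polynomial $Q$. The class is closed under composing operators
and combining channels. It therefore contains B-spline kernels, echoes, rectangular apertures and
multichannel boxcars. No Diophantine condition is imposed on the $a_i$.

\begin{theorem} \label{th:general}
Let $0<p\le2$ and $0<q\le\infty$.
\begin{enumerate}
\item For every kernel, $\ \sup_{f\in\cB}E\|\hat f-f\|^2\lesssim\ell^3\,\cR$.
\item For every arithmetic kernel, $\ R(\cB)\gtrsim\ell^{-r\max(1,\beta)}\,\cR$.
\end{enumerate}
The first constant does not depend on the kernel. The second depends on it only through $r$ and $C_1$.
\end{theorem}

Thus \eqref{eq:Rsigma} is the minimax risk of an arithmetic kernel up to logarithms, at every noise
level, and $\hat f$ attains it adaptively. We do not claim the lower bound for all kernels.

The next theorem gives exact rates and needs no arithmetic structure. Suppose that for some $\nu\ge0$
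and $\gamma>1/2$,
\be \label{eq:weak}
D(N,\tau N^{-\nu})\le C_0\,N^d\,\tau^{1/\gamma}\qquad\text{for all } N\ge1,\ \tau>0,
\ee
and put $\mu=\nu+d\gamma$. Then most singular values are at least of order $|\om|^{-\nu}$, and all are at
least of order $|\om|^{-\mu}$. For the lower bounds we assume that both orders occur:
\be \label{eq:attain}
\min_{|\om|\le N}\la_\om\lesssim N^{-\mu}\ \text{ for all } N\ge1,\qquad
\la_\om\lesssim|\om|^{-\nu}\ \text{ on a nonempty open cone}.
\ee
Define
\be \label{eq:Gamma}
\Gamma_\sigma=\begin{cases}
(\sigma^2)^{\frac{s}{s+\mu}}, & 2\gamma s>\mu\beta\quad\text{(dense case)},\\[1mm]
(\sigma^2\ell)^{\frac{s}{s+\mu}}\ \ell^{\left(1-\frac{2\mu}{q(s+\mu)}\right)_+}, & 2\gamma s=\mu\beta\quad\text{(critical case)},\\[1mm]
(\sigma^2\ell)^{\frac{s'}{s'+\nu}}, & 2\gamma s<\mu\beta\quad\text{(sparse case)}.
\end{cases}
\ee

\begin{theorem} \label{th:two}
Assume \eqref{eq:weak} and let $0<p,q\le\infty$.
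\begin{enumerate}
\item $R(\cB)\lesssim\Gamma_\sigma$. The estimator $\hat f$ attains $\Gamma_\sigma$ in the critical and sparse
cases, and $(\sigma^2\ell)^{s/(s+\mu)}$ in the dense case.
\item Under \eqref{eq:attain}, $R(\cB)\asymp\Gamma_\sigma$ in the dense and sparse cases, and in the critical
case with $q\le2\mu/(s+\mu)$.
\item Under \eqref{eq:attain}, if the risk of an estimator at $f=0$ is $O(\sigma^{2s/(s+\mu)+\eta})$ for some
$\eta>0$, then its maximal risk over $\cB$ is $\gtrsim(\sigma^2\ell)^{s/(s+\mu)}$ for small $\sigma$.
\end{enumerate}
\end{theorem}

The dense rate is governed by the smallest singular values and the sparse rate by the typical ones.
Part 3 applies to any estimator that is also nearly minimax on a smoother ball. Hence the logarithm
lost by $\hat f$ in the dense case is the exact price of adaptation.

Condition \eqref{eq:weak} is generic for kernels with simple zeros. Suppose that the kernel depends on a
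random parameter and that $\Pr\{\la_\om\le\tau(1+|\om|)^{-\nu_0}\}\le C\tau$ for all $\om$ and $\tau$. For
$\nu>\nu_0$ and $\gamma>1$ the series
$$
\sum_\om(1+|\om|)^{-d}\big\{(1+|\om|)^{\nu}\la_\om\big\}^{-1/\gamma}
$$
has finite expectation, and its convergence implies \eqref{eq:weak} by Markov's inequality. For example,
this covers out-of-focus blur by a disc of almost every radius, with $d=2$ and $\nu_0=3/2$.

\section{Boxcar deconvolution and motion blur} \label{sec:boxcar}

For $a\in\R^d$ let
$$
Af(x)=\int_{-1/2}^{1/2}f(x-ua)\,du,\qquad
\la_\om=\Big|\frac{\sin(\pi a\cdot\om)}{\pi a\cdot\om}\Big|\asymp\frac{\nt{a\cdot\om}}{|a\cdot\om|},
$$
with $0/0=1$. This is the boxcar for $d=1$ and linear motion blur for $d=2$. The vector $a$ is
{\em badly approximable} if $\nt{a\cdot\om}\ge c|\om|^{-d}$ for all $\om\ne0$.

\begin{theorem} \label{th:boxcar}
Let $a$ be badly approximable.
\begin{enumerate}
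\item For all $0<p,q\le\infty$ and $s'>0$, the critical case included,
$$
R(\cB)\asymp\Gamma_\sigma\qquad\text{with } \nu=\gamma=1,\ \mu=d+1 .
$$
\item $R(\cV)\asymp(\sigma^2\ell)^{1/(2d+1)}$, and $\hat f$ attains this rate.
\item Let $\psi_i$ be the exact vaguelettes of the Meyer basis $\{\phi_i\}$. Let $\tilde f$ be linear in $y$,
or of the form $\sum_i\delta_i(\langle y,\psi_i\rangle)\phi_i$ with arbitrary functions $\delta_i$, or of the form
$\sum_{i\in\widehat M}\langle y,\psi_i\rangle\phi_i$ with an arbitrary data-driven model $\widehat M$. Then, for
$p\le2$,
$$
\sup_{f\in\cB}E\|\tilde f-f\|^2\gtrsim(\sigma^2)^{\frac{s'}{s'+1+d/2}},\qquad
\sup_{f\in\cV}E\|\tilde f-f\|^2\gtrsim(\sigma^2)^{\frac1{2d+2}} .
$$
\end{enumerate}
\end{theorem}

By part 3, no thresholding rule and no penalty makes the exact Meyer vaguelettes rate-optimal on $\cV$,
or on $\cB$ when $s<(d+1)\beta$. For $d=1$ the latter range is $s<4/p-2$.

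For a regular operator of degree one, the exponent of $\sigma^2$ on $\cV$ is $1/(d+2)$ (del \'Alamo \& Munk,
2020). The worst single frequency of motion blur gives the same exponent. For $d\ge2$ the true exponent
$1/(2d+1)$ is smaller, and the lower bound comes from combs of intermediate length.

In one dimension the exponent can be found for every irrational width. Let $\mu(a)\in[2,\infty]$ be the
irrationality exponent of $a$, the supremum of all $\mu$ such that $\nt{a\om}\le\om^{1-\mu}$ for infinitely many
positive integers $\om$. It equals $2$ for almost all $a$.

\begin{corollary} \label{cor:width}
For $d=1$, every irrational $a$ and all $0<p,q\le\infty$,
$$
\liminf_{\sigma\to0}\frac{\ln R(\cB)}{\ln\sigma^2}=\min\Big\{\frac{s}{s+\mu(a)},\ \frac{s'}{s'+1}\Big\}.
$$
\end{corollary}

\begin{thebibliography}{99}
\small
\bibitem{ADP} Abramovich, F., De Canditiis, D. and Pensky, M. (2018). Solution of linear ill-posed problems by model selection and aggregation. {\em Electron. J. Statist.} {\bf 12}. arXiv:1710.10921.
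\bibitem{Bl} Blumensath, T. (2011). Sampling and reconstructing signals from a union of linear subspaces. {\em IEEE Trans. Inform. Theory} {\bf 57}, 4660--4671.
\bibitem{BL} Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. {\em Ann. Statist.} {\bf 24}, 2524--2535.
\bibitem{Ca} Cavalier, L. (2011). Inverse problems in statistics. In {\em Inverse Problems and High-Dimensional Estimation}, Lecture Notes in Statistics {\bf 203}, Springer, 3--96.
\bibitem{CDDD} Cohen, A., Dahmen, W., Daubechies, I. and DeVore, R. (2003). Harmonic analysis of the space BV. {\em Rev. Mat. Iberoamericana} {\bf 19}, 235--263.
\bibitem{DP} De Canditiis, D. and Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. {\em Scand. J. Statist.} {\bf 33}, 293--306.
\bibitem{AM} del \'Alamo, M. and Munk, A. (2020). Total variation multiscale estimators for linear inverse problems. {\em Inf. Inference} {\bf 9}. arXiv:1905.08515.
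\bibitem{Do} Donoho, D.L. (1995). Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. {\em Appl. Comput. Harmon. Anal.} {\bf 2}, 101--126.
\bibitem{DS} Donoho, D.L. and Stark, P.B. (1989). Uncertainty principles and signal recovery. {\em SIAM J. Appl. Math.} {\bf 49}, 906--931.
\bibitem{GL} Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\em Ann. Statist.} {\bf 39}, 1608--1632.
\bibitem{HM} Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. {\em Ann. Statist.} {\bf 35}, 1535--1558.
\bibitem{JM} Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. {\em J. Mach. Learn. Res.} {\bf 15}, 2869--2909.
\bibitem{JKPR} Johnstone, I.M., Kerkyacharian, G., Picard, D. and Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. {\em J. R. Statist. Soc. B} {\bf 66}, 547--573.
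\bibitem{JR} Johnstone, I.M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. {\em Ann. Statist.} {\bf 32}, 1781--1804.
\bibitem{KM} Kalifa, J. and Mallat, S. (2003). Thresholding estimators for linear inverse problems and deconvolutions. {\em Ann. Statist.} {\bf 31}, 58--109.
\bibitem{KPR} Kerkyacharian, G., Picard, D. and Raimondo, M. (2007). Adaptive boxcar deconvolution on full Lebesgue measure sets. {\em Statist. Sinica} {\bf 17}, 317--340.
\bibitem{NCB} Neelamani, R., Choi, H. and Baraniuk, R. (2004). ForWaRD: Fourier-wavelet regularized deconvolution for ill-conditioned systems. {\em IEEE Trans. Signal Process.} {\bf 52}, 418--433.
\bibitem{Pe} Pensky, M. (2016). Solution of linear ill-posed problems using overcomplete dictionaries. {\em Ann. Statist.} {\bf 44}. arXiv:1408.3386.
\bibitem{PS} Pensky, M. and Sapatinas, T. (2011). Multichannel boxcar deconvolution with growing number of channels. {\em Electron. J. Statist.} {\bf 5}, 53--82.
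\bibitem{TV} Tao, T. and Vu, V. (2006). {\em Additive Combinatorics}. Cambridge University Press.
\end{thebibliography}

\section*{Appendix}

We begin with six lemmas. The first two serve the upper bounds and the others the lower bounds.

\begin{lemma} \label{lem:iter}
Let $Z_k=\max_{|M|\le2k}\|H_M\xi\|$, with $\xi$ as in \eqref{eq:z}. Then
$$
\|\hat f_k-f_W\|\le5b_k(f)+4Z_k+\sigma\|f_W\| .
$$
\end{lemma}
\begin{proof}
Let $g^*\in\Sigma_k$ be nearest to $f_W$ and put $d_l=\|g^{(l)}-g^*\|$. Since $g^*$ is a projection of $f_W$, we
have $d_0\le\|f_W\|$. Write $u=z+Pg^{(l)}$. The inequality $\|u-g^{(l+1)}\|\le\|u-g^*\|$ gives
$d_{l+1}^2\le2\langle u-g^*,g^{(l+1)}-g^*\rangle$. Hence $d_{l+1}\le2\|H_M(u-g^*)\|$, where $M$ is the union of the
supports of $g^{(l+1)}$ and $g^*$. Now
$$
u-g^*=(I-P)(f_W-g^*)+P(g^{(l)}-g^*)+\xi .
$$
By \eqref{eq:trim}, $\|H_MP\|=\|PH_M\|\le1/2$ and $\|P(g^{(l)}-g^*)\|\le d_l/2$. Since $P^2=P$, it follows that
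$d_{l+1}\le d_l/2+2b_k(f)+2Z_k$. Iterating, $d_T\le\sigma\|f_W\|+4b_k(f)+4Z_k$.
\end{proof}

\begin{lemma} \label{lem:trim}
If $v_{jk}<\infty$, the projection $P$ defined after \eqref{eq:vjk} is a trimming of order $k$, and
$\|\psi_x\|^2\le v_{jk}$ for all $x$.
\end{lemma}
\begin{proof}
By \eqref{eq:meyer}, $g=\sum_x\te_x\phi_x$ has $g_\om=w(2^{-j}\om)\Theta(\om)$, where $\Theta$ is the unitary discrete
Fourier transform of $\te$ and has period $2^j$. The operator $P$ multiplies $\Theta$ by the indicator of a
symmetric set of at most $n/(8k)$ residues, so it maps the span of the block into itself. If $g\in\Sigma_{2k}$,
then $|\Theta|^2\le\|\te\|_1^2/n\le2k\|g\|^2/n$. Summing over these residues gives $\|Pg\|^2\le\|g\|^2/4$. Finally,
$\|\psi_x\|^2=n^{-1}\sum|w(2^{-j}\om)|^2\la_\om^{-2}$, summed over the frequencies that are not removed. Each nonzero
term has $|\om|\le2^{j+1}$ and $\la_\om\ge\la_{(X_k)}$, and $|w|\le1$.
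\end{proof}

\begin{lemma} \label{lem:bern}
If $g$ has spectrum in $\{|\om|\le N\}$, $N\ge1$, then its Besov norm is $\lesssim N^s\|g\|_p$.
\end{lemma}
\begin{proof}
Only levels with $2^j\le3N$ contribute. The decay of Meyer wavelets gives $\|\phi_x\|_1\lesssim2^{-jd/2}$ and, for
each $u>0$, the pointwise bound $\sum_x|\phi_x|^u\lesssim2^{jdu/2}$. For $p\ge1$, H\"older's inequality yields
$2^{j(d/2-d/p)}\|\te_j\|_p\lesssim\|g\|_p$. For $p<1$, apply Nikol'skii's inequality
$\|g\phi_x\|_1\lesssim N^{d(1/p-1)}\|g\phi_x\|_p$, raise it to the power $p$ and sum over $x$. This gives the same
bound with an extra factor $(N2^{-j})^{d(1/p-1)}$. Since $s>d(1/p-1)_+$, the bounds multiplied by $2^{js}$ increase
geometrically in $j$.
\end{proof}

The next lemma embeds a direct sparse estimation problem in the deconvolution model. From now on $h$ is a
fixed integer with $h\ge\max(1,1/p)$, and $hB$ is the $h$-fold sumset of $B$.

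\begin{lemma} \label{lem:comb}
Let $p\le2$. Let $B\subset\Z^d$ have $L\ge1$ elements, and suppose that $F=hB-hB$ has at most $\kappa L$ elements.
Suppose that $|\om|\le N$ and $\la_\om\le t$ on $\om_0+F$. Let $1\le m\le L$ and
$\delta^2\le m\sigma^2t^{-2}\ln(eL/m)$. Then there is a prior with Bayes risk $\gtrsim\delta^2$, supported on real
functions $f$ with spectrum in $\pm(\om_0+F)$, such that
$$
\|f\|_p\le\delta\,(m/L)^{\beta/2},\qquad\text{and}\qquad \|f\|_\infty\le\delta\sqrt L\ \text{ if } m=1 .
$$
Consequently,
\be \label{eq:lower}
R(\cB)\gtrsim\min\big\{m\sigma^2t^{-2}\ln(eL/m),\ N^{-2s}(L/m)^\beta\big\}.
\ee
The constants depend only on $\kappa$, $h$, $d$ and the Besov indices.
\end{lemma}
\begin{proof}
{\em One comb.} Let $G=|L^{-1}\sum_{\om\in B}e_\om|^{2h}$. Then $0\le G\le1$ and $G$ has spectrum in $F$. By Parseval's
identity, $\int G^u\le1/L$ for all $u\ge1/h$. Also $1=G(0)\le|F|^{1/2}\|G\|$. Let $g$ be the real or the imaginary
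part of $e_{\om_0}G$, whichever has the larger norm. Then
\be \label{eq:g}
|g|\le1,\qquad \|g\|_1\le\frac1L,\qquad \|g\|_p^p\le\frac1L,\qquad \frac1{2\kappa L}\le\|g\|^2\le\frac1L .
\ee

{\em Nearly orthogonal translates.} We have $\int|\langle g,g(\cdot-x)\rangle|\,dx\le\|g\|_1^2\le L^{-2}$. Take
$\lceil L/(8\kappa)\rceil$ independent uniform translates of $g$. In each row of their Gram matrix, the expected sum
of the absolute off-diagonal entries is at most $1/(8\kappa L)\le\|g\|^2/4$. For some realization, this sum is at most
$\|g\|^2/2$ in at least half of the rows. Keep the corresponding translates $g_1,\dots,g_{L'}$, where
$L/(16\kappa)\le L'\le L$. By Gershgorin's theorem,
\be \label{eq:riesz}
\tfrac12\|g\|^2\|u\|_2^2\le\Big\|\sum_iu_ig_i\Big\|^2\le\tfrac32\|g\|^2\|u\|_2^2,\qquad u\in\R^{L'} .
\ee

{\em The prior.} Put $m'=\min(m,L')$ and $K=\lfloor L'/m'\rfloor$. Then $m'\asymp m$ and $\ln(2K)\asymp\ln(eL/m)$.
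Form $m'$ disjoint groups of $K$ indices. Independently in each group, set one uniformly chosen coordinate of $u$
to a random sign. Set all other coordinates to zero, and let
$$
f=\alpha\sum_iu_ig_i,\qquad \alpha=c_*\,\delta\sqrt{L/m},
$$
with a small constant $c_*$. For $p\le1$, \eqref{eq:g} gives $\|f\|_p^p\le\alpha^pm/L$. For $1<p\le2$,
$\|f\|_p^p\le\|f\|_1^{2-p}\|f\|^{2p-2}\le\frac32\alpha^pm/L$. If $m=1$, then $\|f\|_\infty\le\alpha$. This proves the norm
bounds.

{\em The Bayes risk.} By \eqref{eq:g} and \eqref{eq:riesz}, the linear map $u\mapsto Af/\sigma$ has norm at most
$1/\tau$, where
$$
\tau^{-2}=\frac{3\alpha^2t^2}{2L\sigma^2}\le\tfrac32c_*^2\ln(eL/m).
$$
Hence the data can be simulated from an observation of $u+\tau N(0,I)$, by applying this map and adding independent
Gaussian noise. In the latter experiment the groups are independent. Each involves $2K$ equally likely points at
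mutual distances at least $\sqrt2$, with Kullback--Leibler divergences at most $2\tau^{-2}\le Cc_*^2\ln(2K)$. For small
$c_*$, the Bayes risk in each group is bounded below by a positive constant. This follows from Fano's inequality if
$K\ge2$ and from the two-point bound if $K=1$. Projecting an estimator of $f$ on the span of the $g_i$ and using
\eqref{eq:riesz}, we find that its Bayes risk is $\gtrsim\alpha^2m'/L\asymp\delta^2$.

By Lemma~\ref{lem:bern}, the prior is supported on $\cB$ if $\delta^2\le cN^{-2s}(L/m)^\beta$. This gives \eqref{eq:lower}.
\end{proof}

\begin{lemma} \label{lem:bohr}
Let $\rho_1,\dots,\rho_r$ be as in \eqref{eq:arith}, and let $\rho_i^0$ be the same functions with $c_i=0$. Let $N\ge1$.
\begin{enumerate}
\item For $\eta_i\ge0$ and an integer $u\ge1$, put
$B_u=\{\om:|\om|\le uN,\ \rho_i^0(\om)\le u\eta_i\text{ for all } i\}$. Then $hB_1-hB_1\subset B_{2h}$ and
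$|B_u|\le(2u)^{d+r}|B_1|$.
\item The nonzero values of each $\rho_i$ on $\{|\om|\le N\}$ meet at most $C\ln(2N)$ dyadic intervals $[2^l,2^{l+1})$,
where $C$ depends only on $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inclusion follows from the triangle inequality. On $B_u$, split the range of each coordinate into $2u$ intervals
of length $N$. Split the range of each $a_i\cdot\om$, reduced modulo one where appropriate, into $2u$ intervals of
length $\eta_i$. Two points of the same cell differ by an element of $B_1$, which proves part 1.

For part 2, suppose that the values of $\rho_i$ at $\om_1,\dots,\om_K$ are nonzero and decrease by a factor of at least $4$
at each step. Let $x_l=a_i\cdot\om_l-c_i$, reduced to $(-1/2,1/2]$ in the periodic case. The $2^K$ subset sums of the $x_l$
are distinct. In the periodic case they are distinct modulo one, because $\sum|x_l|\le2/3$. Each sum is determined
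(modulo one in the periodic case) by the size of the subset and the sum of its $\om_l$. Thus
$2^K\le(K+1)(2KN+1)^d$, so $K\lesssim\ln(2N)$. Apply this to every third occupied dyadic interval.
\end{proof}

\begin{lemma} \label{lem:ba}
Consider the operator of Section~\ref{sec:boxcar} with $a$ badly approximable. Conditions \eqref{eq:weak} and
\eqref{eq:attain} hold with $\nu=\gamma=1$. Moreover, for $N\ge1$ and $1\le X\le N^d$ there are $B$ and $\om_0$ such that
$|B|\asymp X$, $|hB-hB|\lesssim|B|$, and
$$
|\om|\asymp N,\qquad \la_\om\lesssim XN^{-d-1}\qquad\text{for all } \om\in\om_0+hB-hB .
$$
\end{lemma}
\begin{proof}
The points $a\cdot\om$, $|\om|\le N$, are $cN^{-d}$-separated modulo one, and $0$ is one of them. So at most $CN^d\tau$
nonzero $\om$ with $|\om|\le N$ have $\nt{a\cdot\om}\le\tau$. Since $\la_0=1$ and $\la_\om\gtrsim\nt{a\cdot\om}/N$, this gives
\eqref{eq:weak}.

Let $B=\{\om:|\om|\le N,\ \nt{a\cdot\om}\le XN^{-d}\}$. The same count gives $|B|\lesssim X$. Split $\T$ into
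$\lceil N^d/X\rceil$ equal arcs. One of them contains $a\cdot\om$ for at least $X/2$ integer points of $[0,N]^d$, and the
differences of these points lie in $B$. Hence $|B|\ge X/2$. Lemma~\ref{lem:bohr} bounds $|hB-hB|$.

The lattice $\{(\om/N,\ N^d(a\cdot\om-l)):\om\in\Z^d,\ l\in\Z\}$ has covolume one. Its nonzero vectors have length at least
$c$, because $a$ is badly approximable. By Minkowski's second theorem its covering radius is bounded uniformly in $N$.
Let $\om_0$ correspond to a lattice point nearest to $(C_2a,0)$. If the constant $C_2$ is large enough, every
$\om\in\om_0+hB-hB$ satisfies $a\cdot\om\ge N$, $|\om|\asymp N$ and $\nt{a\cdot\om}\lesssim XN^{-d}$. This gives the bound on
$\la_\om$. The case $X=1$ yields the first part of \eqref{eq:attain}. The second part holds on a narrow cone around $a$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:oracle}}

We have $\|H_M\xi\|^2\le\varkappa_{2k}^{-2}\sum_{i\in M}\langle\xi,\phi_i\rangle^2$ for $|M|\le2k$. Write
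$\langle\xi,\phi_i\rangle=\sigma v_k^{1/2}\zeta_i$, where the $\zeta_i$ are centered Gaussian with variances at most one. For
every $x>0$,
\be \label{eq:Z}
Z_k^2\le2U_kx+\frac{U_k}{k}\sum_{i=1}^n(\zeta_i^2-x)_+,\qquad E(\zeta_i^2-x)_+\le2e^{-x/2} .
\ee
Taking $x=2\ln(en/k)$ gives $EZ_k^2\le5U_k\ln(en/k)$, and part 1 follows from Lemma~\ref{lem:iter}.

For part 2, take $x=2\ln(n/\sigma^2)$, so that $\Lambda_k^2=32U_kx$. Let $V=\max_{k\in\cK}(4Z_k-\Lambda_k)_+$, with $Z_0=0$.
By \eqref{eq:Z} and $U_k\le1$,
$$
EV^2\le\sum_{k\in\cK,\ k\ge1}E(16Z_k^2-\Lambda_k^2)_+\le\sum_{k\in\cK,\ k\ge1}\frac{32\sigma^2}{k}\le64\sigma^2 .
$$
Put $\tilde b_k=5b_k(f)+\sigma\|f_W\|$. By Lemma~\ref{lem:iter}, $\|\hat f_k-f_W\|\le\tilde b_k+\Lambda_k+V$ for all $k\in\cK$.
Since $\tilde b_k$ is nonincreasing and $\Lambda_k$ is nondecreasing, $\Delta_k\le2\tilde b_k+2V$. Whichever of $k$ and $\hat k$ is
larger, \eqref{eq:select} gives
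$$
\|\hat f_{\hat k}-\hat f_k\|\le(\Delta_{\hat k}+2\Lambda_{\hat k})+(\Delta_k+2\Lambda_k)\le2(\Delta_k+2\Lambda_k).
$$
Therefore $\|\hat f_{\hat k}-f_W\|\le5(\tilde b_k+\Lambda_k+V)$ for every $k\in\cK$. Square and take expectations.
\hfill$\Box$

\subsection*{Proof of Theorem \ref{th:general}}

Taking $N=t=m=1$ in \eqref{eq:Rsigma} shows that $\cR\ge\sigma^2$. For $p\le2$, Stechkin's inequality gives, in every block
of level $j$,
\be \label{eq:stechkin}
b_k^2(f)\le\|\te_j\|_p^2\,(k+1)^{-\beta},\qquad b_n(f)=0 .
\ee
On $\cB$ we have $\|\te_j\|_p^2\le2^{-2js'}=2^{-2js}n^\beta$.

{\em Upper bound.} Fix a block of level $j\le J$ and put $N=2^{j+1}$. Let $k$ be the largest of $1,2,4,\dots,n$ with
$N^{-2s}X_k^\beta>\cR$, and let $k=0$ if there is none. If $k<n$, the next size $k^+=\max(1,2k)$ violates this inequality.
Since $n/(k+1)\le2n/k^+\le16X_{k^+}$, \eqref{eq:stechkin} gives $b_k^2(f)\lesssim\cR$. This also holds for $k=n$.

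Suppose that $k\ge1$. For $i\ge X_k$, use \eqref{eq:Rsigma} with $m=\lfloor i/X_k\rfloor$ and any $t>\la_{(i)}$. Then
$D(N,t)/m\ge X_k$, so the second term of the minimum exceeds $\cR$. The first term must therefore be at most $\cR$. Letting
$t\downarrow\la_{(i)}$, we get $\sigma^2\la_{(i)}^{-2}\le2\cR X_k/i$. There are at most $5^dn$ indices $i$, and $kX_k\le9n/8$. By
\eqref{eq:vjk},
$$
\sigma^2k\,v_{jk}\le\frac{2kX_k}{n}\,\cR\Big(1+\sum_{i\le5^dn}\frac1i\Big)\lesssim\ell\,\cR .
$$
Thus each of the $O(\ell)$ blocks contributes $O(\ell^2\cR)$ to \eqref{eq:oracle}.

{\em Lower bound.} Choose $N,t,m$ for which the minimum in \eqref{eq:Rsigma} is at least $\cR/2$, and write $D=D(N,t)$.
Since $D\le(3N)^d$, we have $\sigma^2\lesssim N^{-2s'}$, so $\ln(2N)\lesssim\ell$. By part 2 of Lemma~\ref{lem:bohr}, the $D$
frequencies contain a set $S$ with $|S|\gtrsim D\ell^{-r}$ on which each $\rho_i$ either vanishes or stays in one dyadic interval.

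Fix $\om_0\in S$ and define $B_u$ as in Lemma~\ref{lem:bohr}, with $\eta_i=\rho_i(\om_0)/(4h)$. For $\om\in S$ we have
$\rho_i^0(\om-\om_0)\le3\rho_i(\om_0)$. Hence $S-\om_0\subset B_{12h}$, and $L=|B_1|\gtrsim D\ell^{-r}$. Every $\om\in\om_0+B_{2h}$
satisfies $|\om|\le(2h+1)N$ and $|\rho_i(\om)-\rho_i(\om_0)|\le\rho_i(\om_0)/2$, so $\la_\om\le C_1t$ by \eqref{eq:arith}. Also
$|B_{2h}|\lesssim L$. Apply \eqref{eq:lower} to $B_1$, with $m^*=\min(m,L)$ in place of $m$. Since $m^*\gtrsim m\ell^{-r}$ and
$L/m^*\gtrsim\ell^{-r}D/m$, the result follows.
\hfill$\Box$

\subsection*{Proof of Theorem \ref{th:two}}

{\em Part 1.} For $p>2$ the ball is contained in a multiple of $\mathcal B^s_{2,q}$, so we may assume $p\le2$. (A constant
multiple affects only the constants.) By \eqref{eq:weak}, $\la_{(i)}\gtrsim2^{-j\nu}(i/n)^\gamma$. Since $2\gamma>1$ and
$X_k>n/(8k)$,
\be \label{eq:kv}
k\,v_{jk}\lesssim k\,2^{2j\nu}(n/X_k)^{2\gamma-1}\lesssim2^{2j\nu}k^{2\gamma}.
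\ee
Write $\|\te_j\|_p=\eta_j2^{-js'}$, where $\|\eta\|_q\le1$. Put $\bar\sigma^2=\sigma^2\ell$ and $\vartheta=2\gamma/(2\gamma+\beta)$.
Let $x\ge0$ be defined by $\|\te_j\|_p^2=\bar\sigma^22^{2j\nu}x^{2\gamma+\beta}$. In \eqref{eq:oracle} try three sizes: $k=n$, the
largest available $k\le x$, and $k=0$. By \eqref{eq:stechkin} and \eqref{eq:kv}, level $j$ contributes at most a constant times
\be \label{eq:three}
\min\Big\{\bar\sigma^22^{2j\mu},\quad \|\te_j\|_p^{2\vartheta}\,(\bar\sigma2^{j\nu})^{2-2\vartheta},\quad \|\te_j\|_2^2\Big\}.
\ee
The last term is at most $2^{-2js'}$. The middle term equals
$$
\eta_j^{2\vartheta}\ \bar\sigma^{2-2\vartheta}\ 2^{2j(\mu\beta-2\gamma s)/(2\gamma+\beta)} .
$$

In the dense case, use the first term while $2^{j(s+\mu)}\le1/\bar\sigma$ and the middle term afterwards. Both sums are
geometric and are $O(\bar\sigma^{2s/(s+\mu)})$. In the sparse case, use the middle term while $2^{j(s'+\nu)}\le1/\bar\sigma$ and the
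last term afterwards. Both sums are $O(\bar\sigma^{2s'/(s'+\nu)})$. In the critical case $\vartheta=\mu/(s+\mu)$, and H\"older's
inequality gives $\sum_{j\le J}\eta_j^{2\vartheta}\lesssim\ell^{(1-2\vartheta/q)_+}$. This proves the claims about $\hat f$.

To remove the logarithm in the dense case, use part 1 of Theorem~\ref{th:oracle} with fixed sizes. Define $j_0$ by
$2^{j_0(s+\mu)}=1/\sigma$. Take $k=n$ for $j\le j_0$. For $j>j_0$ take the largest available $k\le x$, where $x$ is now
computed with $\sigma$ in place of $\bar\sigma$ and with $\eta_j=1$. Then $(n/x)^{2\gamma+\beta}=2^{2(j-j_0)(s+\mu)}$, so
$\ln(en/k)\lesssim1+j-j_0$ whenever $k\ge1$. The geometric sum absorbs this factor, and the risk is
$O(\sigma^{2s/(s+\mu)})$.

{\em Part 2.} For $N\ge1$, choose $|\om_0|\le N$ with $\la_{\om_0}\lesssim N^{-\mu}$, and let
$$
f_1(x)=c_*N^{-s}\cos(2\pi\,\om_0\cdot x).
$$
For small $c_*$, Lemma~\ref{lem:bern} shows that $\pm f_1\in\cB$. With $N=\sigma^{-1/(s+\mu)}$ we have $\|Af_1\|\lesssim\sigma$,
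and the two-point bound gives $R(\cB)\gtrsim\sigma^{2s/(s+\mu)}$.

In the sparse and critical cases $p<2$. Take $B=\{|\om|\le N\}$. Choose $\om_0$ so that $\om_0+hB-hB$ lies in the cone of
\eqref{eq:attain}, with $|\om|\asymp N$ there. Apply \eqref{eq:lower} with $m=1$, $t\asymp N^{-\nu}$ and
$N=\bar\sigma^{-1/(s'+\nu)}$. This gives $R(\cB)\gtrsim\bar\sigma^{2s'/(s'+\nu)}$. In the critical case
$s'/(s'+\nu)=s/(s+\mu)$.

{\em Part 3.} We use a constrained risk argument, as in Brown \& Low (1996). Take $f_1$ with $N=\bar\sigma^{-1/(s+\mu)}$, so
that $\|Af_1\|^2/\sigma^2\le Cc_*^2\ell$. Let $\mathcal E=\{\|\tilde f\|\ge\|f_1\|/2\}$. By Markov's inequality,
$\Pr_0(\mathcal E)=O(\sigma^\eta)$. By the Cauchy--Schwarz inequality,
$$
\Pr\nolimits_{f_1}(\mathcal E)^2\le\Pr\nolimits_0(\mathcal E)\,\exp(\|Af_1\|^2/\sigma^2)=O(\sigma^{\eta-Cc_*^2}).
$$
This tends to zero if $c_*$ is small. The risk at $f_1$ is then eventually at least $\|f_1\|^2/8$.
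\hfill$\Box$

\subsection*{Proof of Theorem \ref{th:boxcar}}

{\em Part 1.} By Lemma~\ref{lem:ba} and Theorem~\ref{th:two}, only the lower bound in the critical case $2s=(d+1)\beta$ with
$q>2\vartheta$ remains. Here $\vartheta=2/(2+\beta)$. We may assume that $\sigma$ is small. Define $u$ by
$u^{2+\beta}=\sigma^2\ell^{1+2/q}$. Let $N$ run over the powers of a large constant in $[u^{-3/4},u^{-1}]$. The number of such $N$
is of order $\ell$.

For each $N$ apply Lemma~\ref{lem:ba} with $X=uN^{d+1}$, which lies in $[u^{-1/2},N^d]$. Then apply Lemma~\ref{lem:comb} with
$m=1$, $L\asymp X$, $t\asymp u$ and $\delta^2=c_*\sigma^2\ell/u^2$. This is permitted because $\ln L\asymp\ell$. By
Lemma~\ref{lem:bern}, the resulting functions have Besov norm at most
$$
CN^s\delta X^{-\beta/2}=C\delta u^{-\beta/2}=Cc_*^{1/2}\ell^{-1/q}.
$$
Add independent draws from these priors. Their spectra lie in widely separated shells $|\om|\asymp N$, so they occupy disjoint
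sets of wavelet levels. Hence the sum belongs to $\cB$ for small $c_*$. Observations on disjoint shells are independent, so the
Bayes risks add up. We obtain
$$
R(\cB)\gtrsim\ell\,\delta^2\asymp(\sigma^2\ell)^{1-\vartheta}\ell^{1-2\vartheta/q}=\Gamma_\sigma .
$$

{\em Part 2, lower bound.} Let $N=(\sigma^2\ell)^{-1/(2d+1)}$. Apply Lemma~\ref{lem:ba} with $X=N$, and Lemma~\ref{lem:comb} with
$p=m=1$, $L\asymp N$, $t\asymp N^{-d}$ and $\delta^2=c_*/N$. Then $\|f\|_\infty\le\delta\sqrt L\lesssim c_*^{1/2}$. By Bernstein's
inequality, $\|\nabla f\|_1\lesssim N\|f\|_1\le N\delta/\sqrt L\lesssim c_*^{1/2}$. So the prior is supported on $\cV$ for small $c_*$,
and $R(\cV)\gtrsim1/N$.

{\em Part 2, upper bound.} Each wavelet of level $j$ is a partial derivative of $2^{-j}$ times a function with the same
localization. For $f\in\cV$, integration by parts gives $\|\te_j\|_1\lesssim2^{j(d/2-1)}$. Also $\|\te_j\|_\infty\lesssim2^{-jd/2}$, so
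$\|\te_j\|_2^2\lesssim2^{-j}$. The bound \eqref{eq:three}, with $p=1$ and $\vartheta=2/3$, shows that level $j$ contributes at most a
constant times
$$
\min\{\bar\sigma^{2/3}\,2^{2j(d-1)/3},\ 2^{-j}\}.
$$
For $d\ge2$ the sum over $j$ is $O(\bar\sigma^{2/(2d+1)})$, as required.

For $d=1$ this would lose a logarithm. We use instead a weak-type estimate of the kind found by Cohen {\em et al.} (2003). The
constant block contributes $O(\bar\sigma^2)$ and is left out. Let $k_j(\tau)$ be the number of coefficients of level $j$ with
$|\te_{j,x}|>\tau2^{j/2}$. We claim that
\be \label{eq:weakbv}
\sum_j2^jk_j(\tau)\le C/\tau\qquad\text{for all } \tau>0 .
\ee
Let $\mathfrak m$ be the variation measure of $f$, and let $I_{j,x}$ be the half-open dyadic intervals, with $x$ taken modulo $2^j$.
Along the intervals containing a given point, the ratio $2^j/\mathfrak m(I_{j,x})$ at least doubles from each level to the next.
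Therefore
$$
\sum_{j,x}2^j\,1\{\mathfrak m(I_{j,x})>\tau2^j\}
=\int\sum_{I_{j,x}\ni u}\frac{2^j}{\mathfrak m(I_{j,x})}\,
1\Big\{\frac{2^j}{\mathfrak m(I_{j,x})}<\frac1\tau\Big\}\,d\mathfrak m(u)\le\frac2\tau .
$$
Integration by parts gives $|\te_{j,x}|\lesssim2^{-j/2}\sum_{l\in\Z}(1+|l|)^{-4}\,\mathfrak m(I_{j,x+l})$. So $|\te_{j,x}|>\tau2^{j/2}$
implies $\mathfrak m(I_{j,x+l})>c\tau(1+|l|)^22^j$ for some $l$. Applying the last display for each $l$ and summing proves
\eqref{eq:weakbv}.

In \eqref{eq:oracle}, take $k_j(\tau)$ rounded up to an available size. By \eqref{eq:weakbv}, the total approximation error is at most
$$
\sum_{i\ge0}(2^{-i}\tau)^2\sum_j2^jk_j(2^{-i-1}\tau)\lesssim\tau .
$$
By \eqref{eq:kv} and \eqref{eq:weakbv}, the variance terms add up to $O(\bar\sigma^2\sum_j\{2^jk_j(\tau)\}^2)=O(\bar\sigma^2/\tau^2)$.
Take $\tau=\bar\sigma^{2/3}$.

{\em Part 3.} Put $N=\sigma^{-2/(2s'+d+2)}$ for $\cB$ and $N=\sigma^{-1/(d+1)}$ for $\cV$. The claimed lower bounds are then
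$N^{-2s'}$ and $N^{-1}$.

Lemma~\ref{lem:ba} with $X=1$ gives $|\om_0|\asymp N$ with $\la_{\om_0}\lesssim N^{-d-1}$. The function $e_{\om_0}$ has nonzero
coefficients in a bounded number of blocks. So some block with $2^j\asymp N$ has $|w(2^{-j}\om_0)|\ge c$, and all its exact
vaguelettes satisfy $\|\psi_x\|^2\gtrsim N^{d+2}$. Let $f$ have $k$ coefficients $\pm\alpha$ in this block, with independent random
signs. For both nonlinear types of estimator, the average risk is
$$
\gtrsim k\min(\alpha^2,\ \sigma^2N^{d+2}).
$$
For coordinatewise rules this is the two-point bound. For model selection it holds because the error in each coordinate is either
the signal or the noise. For $\cB$ take $k=1$ and $\alpha=2^{-js'}$. For $\cV$ take $k=2^{j(d-1)}$ and $\alpha=c2^{-jd/2}$. In each case
$f$ belongs to the class, and the claimed bound follows.

For linear estimators, take $B$ and $\om_0$ from Lemma~\ref{lem:ba}, and $g$ from \eqref{eq:g}. Let $f$ be a uniform random translate
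of $\pm\alpha g$. It is centered and stationary, so the best linear estimator is the Wiener filter. Its risk is at least
$\frac12\sum_\om\min(|f_\om|^2,\sigma^2\la_\om^{-2})$. By \eqref{eq:g}, $|f_\om|^2\lesssim\|f\|^2/X$, so this sum is
$$
\gtrsim\min\{\|f\|^2,\ \sigma^2N^{2d+2}/X\}.
$$
For $\cB$ take $X=N^d$ and $\alpha=cN^{d/p-s}$, which gives $\|f\|^2\asymp N^{-2s'}$. For $\cV$ take $X=N$ and $\alpha=c$, which gives
$\|f\|^2\asymp N^{-1}$. These functions belong to the respective classes, by Lemma~\ref{lem:bern} and Bernstein's inequality. In both
cases the two terms of the minimum have the same order.
\hfill$\Box$

\subsection*{Proof of Corollary \ref{cor:width}}

Let $\mu>\mu(a)$, so that $\nt{a\om}\gtrsim|\om|^{1-\mu}$ for $\om\ne0$. The integers with $\nt{a\om}\le\tau$ include $0$ and are at
least $c\tau^{-1/(\mu-1)}$ apart. Hence \eqref{eq:weak} holds with $\nu=1$ and $\gamma=\mu-1$. Part 1 of Theorem~\ref{th:two}, with
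$\mu\downarrow\mu(a)$, shows that the lower limit is at least the stated minimum. If $\mu(a)=\infty$, this holds because the risk is
bounded.

Now let $0<\mu<\mu(a)$. Infinitely many $\om>0$ have $\la_\om\lesssim\om^{-\mu}$. At $\sigma=\om^{-s-\mu}$, the two-point argument in the
proof of Theorem~\ref{th:two} gives $R(\cB)\gtrsim\sigma^{2s/(s+\mu)}$. For $p<2$, the sparse lower bound in that proof uses only
$\la_\om\lesssim|\om|^{-1}$, so $R(\cB)\gtrsim\sigma^{2s'/(s'+1)}$ for all $\sigma$. For $p\ge2$ the minimum equals its first term.
\hfill$\Box$

\end{document}
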